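# Learning What Pooling Discards: Super-Resolution in Deep Convolutional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional kernels pool and downsample their feature maps, and their RKHS inherits a constraint from this step: dependence on position must be a linear combination of the pooling filters. We ask whether this constraint also describes what can be learned. With one layer it does, and with more layers it need not. For polynomial upper layers of any depth, we determine the $L^2$ closure of the RKHS. A second layer of degree $r$ acts as if all pointwise products of up to $r$ pooling filters were available, which can undo the downsampling entirely.

We then find the statistical price. With an exponential patch kernel and a quadratic second layer, optimally tuned kernel ridge regression learns each polynomial target at rate $1/n$ up to logarithms, at rate exactly $n^{-1/3}$, or not at all. The exponent $1/3$ is independent of the patch dimension, and it is the same for Sobolev patch kernels of every order. For degree $r$ and sufficiently varied pooling weights, the intermediate rate of the exponential kernel is exactly $n^{-1/(r+1)}$.

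## 1 Introduction

Convolutional kernels are tractable models of deep convolutional networks, and the best of them reach about 88% accuracy on Cifar10 (Shankar et al., 2020; Bietti, 2022). They alternate non-linear maps on patches with pooling and downsampling. Downsampling is usually seen as an irreversible loss of spatial resolution, accepted in return for invariance and a smaller representation.

The function spaces of these kernels appear to confirm this view. Bietti (2022) describes the reproducing kernel Hilbert space (RKHS) of convolutional kernel networks with polynomial upper layers. It consists of sums of interactions between patches, and in each position variable the interaction must lie in the span of the shifted pooling filters. Among the interactions are *diagonal* terms, in which a patch interacts with itself. These are identified there as the obstacle to an eigendecomposition of the two-layer kernel, and its analysis beyond slow rates is left open (Appendix F.2 of that paper).

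A kernel method, however, can learn any function in the $L^2$ closure of its RKHS. This suggests a question: *can a later layer learn the positions that downsampling has discarded, and from how many samples?* We show that it can, and that the diagonal terms are the reason. Two different patches almost never coincide, so in the closure the diagonal terms become independent of the others. They carry products of pooling weights, which resolve finer scales than the weights themselves. The error comes from inputs on which two patches nearly coincide, and the probability of this event sets the learning rate.

Our results are as follows.

- We characterize the closure of the RKHS at any depth, for arbitrary non-negative filters and strides. A second layer of degree $s$ recovers every position after Gaussian pooling with stride $s$. After non-overlapping average pooling, no degree recovers any.
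- At any depth, with an exponential patch kernel and total degree $r$, every polynomial in the closure is learned at rate $n^{-1/(r+1)}$ or better.
- For two layers, this rate is exact for *every* polynomial in the closure that is not in the RKHS. This holds for all non-Dirac filters when $r=2$, and under a condition on the filter when $r\ge3$. With stride-2 Gaussian pooling and $r=2$, it applies to the basic translation-invariant target $\sum_u g(x_u)$, even for linear $g$.

**Related work.** Convolutional kernel networks are due to Mairal et al. (2014) and Mairal (2016). The closest work to ours is Bietti (2022), whose two-layer guarantees are upper bounds for targets in the RKHS. Misiakiewicz & Mei (2022) diagonalize one-layer kernels with pooling and downsampling on the hypercube, and also expand a two-layer quadratic kernel in the Fourier basis. Their input space is finite, so the RKHS equals its closure. Scetbon & Harchaoui (2020), Geifman et al. (2022), Xiao (2022) and Cagnetta et al. (2023) obtain spectra or learning curves for deep convolutional kernels without local averaging between layers. Azulay & Weiss (2019) and Zhang (2019) study the loss of shift invariance caused by downsampling. To our knowledge, neither the closure nor the rates below have been determined before.

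Several of our ingredients come from other fields. Separating the diagonals of a multiple sum is classical (Hoeffding, 1948; Rota & Wallstrom, 1997). That order-$j$ statistics of independent sources see the $j$-th power of a blurring filter is the principle of super-resolution optical fluctuation imaging (Dertinger et al., 2009). A related idea is used in array processing (Ma et al., 2010). Our treatment of ridge regression follows Caponnetto & De Vito (2007) and Fischer & Steinwart (2020), and handles small regularization by monotonicity of the variance, as in Li et al. (2024).

## 2 Deep Convolutional Kernels with Downsampling

We use the construction of Bietti (2022), with the model of non-overlapping patches from its Appendix F. A signal is a family $x=(x_u)_{u\in\Omega}$ of patches $x_u\in\mathbb S^{d-1}$, indexed by the *sites* of a cyclic group $\Omega$. We assume $d\ge3$ and write $D=d-1$. Let $\tau$ be the uniform probability measure on the sphere, let $\nu=\tau^{\otimes\Omega}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The input distribution $\rho_X$ has a density with respect to $\nu$ that lies between two positive constants. In particular, patches may be dependent.

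**First layer.** Patches are embedded by the feature map $\varphi$ of a continuous dot-product kernel
$$k_1(z,z')=\sum_{i\ge1}\mu_i\,e_i(z)e_i(z'),$$
with RKHS $\mathcal H$. The $e_i$ are orthonormal spherical harmonics ordered by degree, with $e_1=1$. The eigenvalue $\mu_i$ depends only on $\deg e_i$, and we assume all $\mu_i>0$. For rates we consider two cases.

- **(E)** $\log(1/\mu_i)\asymp \deg e_i\,\log\deg e_i$ as $i\to\infty$. This holds for the exponential kernel $e^{(\langle z,z'\rangle-1)/\sigma^2}$, whose eigenvalue in degree $l$ is proportional to the Bessel function $I_{l+d/2-1}(1/\sigma^2)$ (Minh et al., 2006).
- **(S)** $\mu_i\asymp i^{-\alpha}$ with $\alpha>1$. These are Sobolev kernels, such as the Laplace kernel (Geifman et al., 2020).

**Pooling and upper layers.** Pooling at layer $\ell$ uses a non-zero filter $h_\ell\ge0$ and a stride $s_\ell$:
$$A_\ell x[t]=\sum_{u\in\Omega_{\ell-1}} h_\ell[s_\ell t-u]\,x[u],\qquad t\in\Omega_\ell,$$
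where $\Omega_0=\Omega$ and $\Omega_\ell$ is cyclic of size $|\Omega_{\ell-1}|/s_\ell$. Each layer $\ell\ge2$ extracts patches of shape $S_\ell$, embeds them with the kernel $\langle z,z'\rangle^{r_\ell}$, and then pools. We call $r=\prod_{\ell\ge2}r_\ell$ the *degree* of the resulting kernel $K$.

**The RKHS.** These operations take tensor products and non-negative combinations of features. Hence the final feature map is a list of terms
$$\sum_{\mathbf u\in\Omega^r}w[\mathbf u]\,\varphi(x_{u_1})\otimes\cdots\otimes\varphi(x_{u_r}),$$
indexed by a finite family $\mathcal W$ of non-zero, non-negative tensors $w$. For a tensor $w$ of any order $k$ and a function $g$ of $k$ patches, put
$$V_wg(x)=\sum_{\mathbf u\in\Omega^k}w[\mathbf u]\,g(x_{u_1},\dots,x_{u_k}).$$
The RKHS of an explicit feature map is standard (see Bietti, 2022, Theorem 6). Here it is
$$\mathcal H_K=\Big\{\sum_{w\in\mathcal W}V_wG_w:\ G_w\in\mathcal H^{\otimes r}\Big\},\qquad \|f\|_K^2=\min\sum_w\|G_w\|^2_{\mathcal H^{\otimes r}},\tag{1}$$
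with the minimum taken over representations of $f$. It contains the constants.

Let $a_t[u]=h_1[s_1t-u]$ denote the rows of $A_1$. With two layers, $\mathcal W$ consists of the tensors
$$w=\sum_{t\in\Omega_1}b[t]\;a_{t+p_1}\otimes\cdots\otimes a_{t+p_r},\qquad b\text{ a row of }A_2,\quad p_1,\dots,p_r\in S_2.\tag{2}$$

Implicit constants may depend on the architecture, the dimension, the distribution and the target. They never depend on the sample size or the regularization parameter.

## 3 Approximation Beyond the RKHS

We first describe the closure $\overline{\mathcal H}_K$ of the RKHS in $L^2(\rho_X)$, or equivalently in $L^2(\nu)$. We then locate the inputs on which the new functions are hard to approximate. Proofs are in Appendix B.

### 3.1 The Closure of the RKHS

For a surjection $\pi:[r]\to[k]$, define the diagonal restriction of $w$ by
$$w^\pi[u_1,\dots,u_k]=w[u_{\pi(1)},\dots,u_{\pi(r)}].$$

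**Theorem 1 (Closure, any depth).** *The space $\overline{\mathcal H}_K$ is the closed span of the functions $V_{w^\pi}g$, where $w\in\mathcal W$, $\pi:[r]\to[k]$ is a surjection with $1\le k\le r$, and $g$ is a polynomial. Every polynomial in $\overline{\mathcal H}_K$ is a finite sum of such functions.*

In (2), restriction to a diagonal replaces tensor products of filters by pointwise products. The effect is clearest on additive targets
$$f_\gamma(x)=\sum_{u\in\Omega}\gamma[u]\,g(x_u),$$
where $g$ is a fixed non-constant polynomial and $\gamma\in\mathbb R^\Omega$ is a spatial profile. Define
$$\mathcal A_j=\operatorname{span}\Big\{\sum_t b[t]\;a_{t+p_1}\cdots a_{t+p_i}:\ 1\le i\le j,\ \ b\text{ a row of }A_2,\ \ p_1,\dots,p_i\in S_2\Big\},$$
where the products are pointwise. The space $\mathcal A_1\subset\operatorname{Range}(A_1^*)$ contains the profiles that survive linear pooling.

**Corollary 2 (Learnable profiles).** *For a two-layer kernel of degree $r$, we have $f_\gamma\in\overline{\mathcal H}_K$ if and only if $\gamma\in\mathcal A_r$.*

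The case $r=1$ includes one-layer kernels, where no new profile appears. For non-overlapping average pooling, a product of filters is zero or a multiple of a filter, so $\mathcal A_r=\mathcal A_1$ for all $r$. Gaussian filters behave very differently, as Section 5 shows.

### 3.2 Signals with Two Equal Patches

For $u\ne v$, let $\nu_{uv}$ be the law of $x\sim\nu$ after $x_v$ is overwritten by $x_u$. We call such a coincidence a *tie*. For continuous $f$, set
$$\|f\|_{\rm tie}^2=\|f\|^2+\sum_{u\ne v}\int f^2\,d\nu_{uv}.$$
We say that $f^*$ is *separated* if $\inf_{f\in\mathcal H_K}\|f-f^*\|_{\rm tie}>0$. Any good $L^2$ approximation of a separated target must make an error of constant size on ties.

The next result shows that a single tie detects every polynomial outside the RKHS. For $r\ge3$ it requires a condition on the columns $\eta_u=(a_t[u])_t\in\mathbb R^{\Omega_1}$ of $A_1$.

Call a linear subspace $E\subset\mathbb R^{\Omega_1}$ *saturated* if the following holds for every set $B$ of fewer than $r$ sites: a polynomial of degree at most $r$ that vanishes at all $\eta_u\in E$ with $u\notin B$ vanishes on $E$. Call $A_1$ *$r$-rich* if each column is a sum of two vectors that each lie in a saturated subspace.

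For example, suppose the windows do not overlap and $h_1$ takes at least $2r$ distinct non-zero values. Then the coordinate axes are saturated, and $A_1$ is $r$-rich. Overlapping Gaussian windows with a large stride are also $r$-rich (Proposition 6).

**Theorem 3 (One tie suffices).** *Consider a two-layer kernel for which $r=2$ or $A_1$ is $r$-rich. Then every polynomial outside $\mathcal H_K$ is separated. Moreover, $f_\gamma\in\mathcal H_K$ if and only if $\gamma\in\mathcal A_1$.*

For these kernels, the profiles in $\mathcal A_r\setminus\mathcal A_1$ can therefore be approximated in $L^2$ but not uniformly.

## 4 Generalization Properties

**Learning setting.** We observe $n$ i.i.d. pairs $(x^i,y^i)$ with $x\sim\rho_X$, $\mathbb E[y|x]=f^*(x)$ and $0<\sigma_0^2\le\operatorname{Var}[y|x]\le\sigma_1^2$. Kernel ridge regression (KRR) returns the minimizer $\hat f_\lambda$ of $\frac1n\sum_i(y^i-f(x^i))^2+\lambda\|f\|_K^2$. We study its excess risk at the best deterministic regularization,
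$$\mathcal R_n(f^*)=\inf_{\lambda>0}\ \mathbb E\,\|\hat f_\lambda-f^*\|^2_{L^2(\rho_X)} .$$
Throughout this section, $r\ge2$ and $h_1$ has at least $r$ non-zero entries. All bounds are for large $n$.

**Theorem 4 (Rates, any depth).** *Let $f^*$ be a polynomial.*

*(a) If $f^*\in\mathcal H_K$, then $\mathcal R_n\lesssim(\log n)^{rD}/n$ under (E), and $\mathcal R_n\lesssim n^{-\alpha/(\alpha+1)}(\log n)^{r-1}$ under (S).*

*(b) Assume (E). If $f^*\in\overline{\mathcal H}_K$, then $\mathcal R_n\lesssim n^{-1/(r+1)}$. If $f^*$ is separated, then $\mathcal R_n\gtrsim n^{-1/(r+1)}$.*

*(c) Assume (S). If $f^*$ is separated and is a finite sum of functions $V_{w^\pi}g$ from Theorem 1 with $k\ge r-1$, then $\mathcal R_n\asymp\big((\log n)^{r-1}/n\big)^{1/3}$.*

The exponent in (b) has a simple interpretation. Suppose that regularization lets the estimator distinguish $m$ cells on the sphere of patches. Two patches share a cell with probability about $1/m$, and the estimator then treats them as tied. This gives a squared bias of order $1/m$. At the same resolution the kernel also fits about $m^r$ interaction coefficients, which gives a variance of order $m^r/n$. The two balance at $m=n^{1/(r+1)}$, whatever the dimension.

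Combining Theorems 1, 3 and 4 classifies all polynomial targets.

**Corollary 5 (Trichotomy for two layers).** *Consider a two-layer kernel for which $r=2$ or $A_1$ is $r$-rich. Every polynomial $f^*$ falls in exactly one row of the following table.*

| Target | Additive case $f_\gamma$ | $\mathcal R_n$ under (E) | $\mathcal R_n$ under (S), $r=2$ |
|---|---|---|---|
| $f^*\in\mathcal H_K$ | $\gamma\in\mathcal A_1$ | $O((\log n)^{rD}/n)$ | $o(n^{-1/2})$ |
| $f^*\in\overline{\mathcal H}_K\setminus\mathcal H_K$ | $\gamma\in\mathcal A_r\setminus\mathcal A_1$ | $\Theta(n^{-1/(r+1)})$ | $\Theta((\log n/n)^{1/3})$ |
| $f^*\notin\overline{\mathcal H}_K$ | $\gamma\notin\mathcal A_r$ | bounded away from $0$ | bounded away from $0$ |

The lower bounds hold for each individual target, rather than in a worst case over a class. They measure the bias of the kernel, since a polynomial of known degree could be estimated at rate $1/n$.

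For rich pooling and $r\ge3$, the results also distinguish the two kinds of patch kernel. A profile in $\mathcal A_2\setminus\mathcal A_1$ is learned at rate $n^{-1/(r+1)}$ with the exponential kernel. By Theorem 4(c), it is learned at rate $n^{-1/3}$ up to logarithms with the Laplace kernel. The rougher kernel is thus polynomially better on a target that may be linear.

## 5 Examples with Gaussian Pooling

The experiments of Bietti (2022) use Gaussian filters of size $2s+1$ with stride $s$, and $s=2$ at the first layer of the multi-layer models. We therefore take
$$s_1=s\ge2,\qquad h_1[u]\propto q^{u^2}\mathbf 1\{|u|\le s\},\qquad S_2\supset\{-1,0,1\},\qquad|\Omega_1|\ge5,$$
where $q\in(0,1)$ encodes an arbitrary bandwidth.

**Proposition 6 (Gaussian pooling).** *For this two-layer architecture, the following hold.*

*(a) Without second-layer pooling ($A_2=I$), we have $\mathcal A_r=\mathbb R^\Omega$ for all $r\ge s$, whereas $\dim\mathcal A_1\le|\Omega|/s$.*

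*(b) $A_1$ is $r$-rich if $s\ge r+2^{(r+1)(r+2)/2}$.*

*(c) Let $s=2$, and let $A_2$ be global average pooling or any pooling without downsampling. Then the constant profile lies in $\mathcal A_2\setminus\mathcal A_1$.*

Part (c) concerns the invariant target $f^*(x)=\sum_ug(x_u)$, which Bietti (2022, Proposition 3) uses to show the benefit of pooling without downsampling. Under (E), with $A_2$ as in (c), we obtain the following rates for it.

| First pooling filter | Stride | Second layer | $\mathcal R_n$ |
|---|---|---|---|
| Gaussian | 1 | quadratic | $O((\log n)^{2D}/n)$ |
| Gaussian | 2 | linear or none | bounded away from $0$ |
| Gaussian | 2 | quadratic | $\Theta(n^{-1/3})$ |
| Binomial $(1,4,6,4,1)$ | 2 | quadratic | $O((\log n)^{2D}/n)$ |

In the first and last rows, $\sum_ta_t$ is constant, so the target is in the RKHS. The truncated Gaussian gives different total weights to even and odd sites at every bandwidth. The quadratic layer corrects this imbalance, but needs of order $\varepsilon^{-3}$ samples to reach excess risk $\varepsilon$.

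## 6 Discussion and Concluding Remarks

For deep convolutional kernels, the spatial constraints in the RKHS do not determine which functions are learnable. Products of pooling filters determine this, and under the conditions of Corollary 5 the constraints decide between a fast rate and a slow, dimension-free one.

Our rates are asymptotic, and their constants depend on the patch dimension and on the size of the imbalance being corrected. We make no claim about their effect at the sample sizes of image benchmarks. For $r\ge3$ with small strides, and for more than two layers, the lower bound is proved only for separated targets. Theorem 3 does need some hypothesis when $r\ge3$ (see the end of Appendix B.3). Finding the other possible exponents remains open, as do rates for overlapping patches and for normalized upper layers.

## Appendix A Further Background

### A.1 Spherical Harmonics and Hoeffding Components

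By the addition formula, the sum of $e_i(z)^2$ over the harmonics of one degree equals their number. Let $m_L\asymp L^D$ be the number of harmonics of degree at most $L$. By Cauchy–Schwarz, a polynomial $P$ of degree at most $L$ on the sphere satisfies
$$\sup P^2\le m_L\int P^2d\tau.\tag{3}$$
The function $\theta_L(z,z')=m_L^{-1}\sum_{i\le m_L}e_i(z)e_i(z')$ satisfies
$$\theta_L(z,z)=1,\qquad|\theta_L|\le1,\qquad\iint\theta_L^2\,d\tau\,d\tau=1/m_L.\tag{4}$$
For $\mathbf i\in\mathbb N^\Omega$, we write $e_{\mathbf i}(x)=\prod_ue_{i_u}(x_u)$ and $\mu_{\mathbf i}=\prod_u\mu_{i_u}$.

For a continuous $f$ and a tuple $\mathbf u$ of $k$ distinct sites, the Hoeffding component is
$$H_{\mathbf u}f(z_1,\dots,z_k)=\sum_{T\subset[k]}(-1)^{k-|T|}\,\mathbb E_\nu\big[f\mid x_{u_l}=z_l\text{ for }l\in T\big].$$
The conditional expectations are defined pointwise, by integrating out the other patches. We have
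$$f(x)=\sum_{k\ge0}\frac1{k!}\sum_{\mathbf u\in\Omega^k\text{ distinct}}H_{\mathbf u}f(x_{u_1},\dots,x_{u_k}).$$
Grouped by sets of sites, this is the unique decomposition of $f$ into terms that are centered in each of their variables. The *order* of $f$ is the largest $k$ that occurs.

By Jensen's inequality, both $H_{\mathbf u}f$ and its restriction to $z_1=z_2$ have $L^2$ norm at most $2^k\|f\|_{\rm tie}$. For the restriction, use $\nu_{u_1u_2}$ on the terms with $\{1,2\}\subset T$, and $\nu$ on the others.

### A.2 Two-Sided Bounds for Kernel Ridge Regression

Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, which is equivalent to $\|\cdot\|$. Let $\Sigma=\mathbb E[K_x\otimes K_x]$ be the covariance operator on $\mathcal H_K$, and let $\hat\Sigma$ be its empirical version. Define
$$\mathcal B(\lambda)=\min_{f\in\mathcal H_K}\|f-f^*\|_\rho^2+\lambda\|f\|_K^2,$$
$$\mathcal N_\infty(\lambda)=\sup_x\|(\Sigma+\lambda)^{-1/2}K_x\|_K^2=\sup_{x,\,f\neq0}\frac{f(x)^2}{\|f\|_\rho^2+\lambda\|f\|_K^2}.$$
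Let $\mathcal N_0(\lambda)$ be the number of eigenvalues of $\Sigma$ that are at least $3\lambda$.

**Lemma 7.** *Let $f^*$ be bounded. Suppose that $\lambda_n\to0$, that $N_n\ge\max\{2,\mathcal N_\infty(\lambda_n)\}$, and that $N_n\log N_n\cdot\log(n/\lambda_n)=o(n)$. For large $n$, the risk $R(\lambda)=\mathbb E\|\hat f_\lambda-f^*\|_\rho^2$ satisfies:*

1. *$R(\lambda_n)\lesssim\mathcal B(\lambda_n)+N_n/n$;*
2. *$R(\lambda)\gtrsim\mathcal N_0(\lambda_n)/n$ for all $\lambda\le\lambda_n$;*
3. *$R(\lambda)\ge\mathcal B(\lambda')-(\lambda'/\lambda_n)\,\mathcal B(\lambda_n)$ for all $\lambda\ge\lambda_n$ and all $\lambda'>0$.*

*Proof.* We use the following Bernstein inequality (Fischer & Steinwart, 2020, Theorem 27). Let $X_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le B$ and $\mathbb EX_i^2\preceq Q$, where $Q$ is trace class. Put $\beta=\log(2e\operatorname{Tr}Q/\|Q\|)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
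$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le\frac{4tB\beta}{3n}+\sqrt{\frac{2t\|Q\|\beta}{n}}.$$

Take $X_i=v_i\otimes v_i$ with $v_i=(\Sigma+\lambda_n)^{-1/2}K_{x^i}$, and take $B=N_n$ and $Q=N_n\Sigma(\Sigma+\lambda_n)^{-1}$. For large $n$ we have $N_n/2\le\|Q\|\le N_n$ and $\operatorname{Tr}Q\le N_n^2$, so $\beta\lesssim\log N_n$. With $t=\log(2n/\lambda_n)$ the bound tends to zero. Hence the event
$$\mathcal G:\qquad\tfrac12(\Sigma+\lambda_n)\preceq\hat\Sigma+\lambda_n\preceq\tfrac32(\Sigma+\lambda_n)$$
has probability at least $1-\lambda_n/n$.

Let $\bar f_\lambda$ be the KRR solution for noiseless labels. Given the inputs, the risk is $\|\bar f_\lambda-f^*\|_\rho^2$ plus a variance lying between $\sigma_0^2v(\lambda)$ and $\sigma_1^2v(\lambda)$, where
$$v(\lambda)=\tfrac1n\operatorname{Tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda)^{-2}\big].$$
Let $J(f)=\frac1n\sum_i(f-f^*)(x^i)^2+\lambda_n\|f\|_K^2$, and let $f_0$ attain $\mathcal B(\lambda_n)$. Then $\mathbb EJ(f_0)=\mathcal B(\lambda_n)$.

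(1) Put $\Delta=f_0-\bar f_{\lambda_n}$. Since $\bar f_{\lambda_n}$ minimizes the non-negative quadratic $J$, we have $\langle\Delta,(\hat\Sigma+\lambda_n)\Delta\rangle\le J(f_0)$. On $\mathcal G$ this gives $\|\Delta\|_\rho^2\le2J(f_0)$, so the expected squared bias on $\mathcal G$ is at most $6\mathcal B(\lambda_n)$. Also on $\mathcal G$,
$$v(\lambda_n)\le\tfrac2n\operatorname{Tr}\big[\Sigma(\Sigma+\lambda_n)^{-1}\big]\le2N_n/n.$$
For any inputs, $\|\bar f_{\lambda_n}\|_K^2\le\|f^*\|_\infty^2/\lambda_n$ and $v(\lambda_n)\le\operatorname{Tr}\Sigma/\lambda_n$. So the complement of $\mathcal G$ contributes $O(1/n)$.

(2) On $\mathcal G$ we have $\hat\Sigma\succeq\frac12(\Sigma-\lambda_n)$. Thus $\hat\Sigma$ has at least $\mathcal N_0(\lambda_n)$ orthonormal eigenvectors $e$ with eigenvalues $\hat\mu\ge\lambda_n$. Since $\Sigma\succeq\frac23\hat\Sigma-\frac13\lambda_n$, each satisfies $\langle e,\Sigma e\rangle\ge\hat\mu/3$. For $\lambda\le\lambda_n$, each therefore contributes at least $\frac13\hat\mu^2/(\hat\mu+\lambda)^2\ge\frac1{12}$ to $nv(\lambda)$.

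(3) The norm $\|\bar f_\lambda\|_K$ is non-increasing in $\lambda$. For $\lambda\ge\lambda_n$ it follows that $\lambda_n\|\bar f_\lambda\|_K^2\le J(\bar f_{\lambda_n})\le J(f_0)$. Now take expectations in $\|\bar f_\lambda-f^*\|_\rho^2\ge\mathcal B(\lambda')-\lambda'\|\bar f_\lambda\|_K^2$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 1 (closure)

Let $\mathcal M$ be the linear span of the functions $V_{w^\pi}g$. Polynomials are dense in $\mathcal H^{\otimes r}$, and convergence in that space implies uniform convergence. Taking $\pi$ to be the identity gives $\mathcal H_K\subset\overline{\mathcal M}$.

For the converse, fix $w,\pi,g$ and choose indices $i_l\in\pi^{-1}(l)$ for $l\in[k]$. Define the polynomial
$$G_L(z_1,\dots,z_r)=g(z_{i_1},\dots,z_{i_k})\prod_{i\notin\{i_1,\dots,i_k\}}\theta_L\big(z_i,z_{i_{\pi(i)}}\big).$$
Then $V_wG_L\in\mathcal H_K$. In the sum defining $V_wG_L$, the tuples $\mathbf u$ that are constant on the fibers of $\pi$ contribute exactly $V_{w^\pi}g$. Every other tuple contributes at most $w[\mathbf u]\,\|g\|_\infty|\theta_L(x_u,x_v)|$ in absolute value, for some $u\ne v$. By (4),
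$$\|V_wG_L-V_{w^\pi}g\|^2\lesssim1/m_L.\tag{5}$$
Hence $\overline{\mathcal H}_K=\overline{\mathcal M}$.

For the last claim, let $U_wg$ be the sum defining $V_wg$ restricted to tuples of distinct sites. Group the tuples by their pattern of repetitions. This writes $V_{w^\pi}g$ as $U_{w^\pi}g$ plus terms $U_{w^{\pi'}}g'$, where $\pi'$ has fewer fibers and $g'$ is a polynomial. By induction on the number of fibers, the functions $U_{w^\pi}g$ also span $\mathcal M$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $\ell$ in each patch. It acts on each patch separately and fixes constants, so $\Pi U_{w^\pi}g=U_{w^\pi}\Pi g$. Thus $\Pi\mathcal M$ is a finite-dimensional, hence closed, subspace of $\mathcal M$. If $f\in\overline{\mathcal M}$ is a polynomial and $\ell$ is large, then $f=\Pi f\in\Pi\mathcal M$. ∎

### B.2 Proof of Corollary 2 (learnable profiles)

Constants lie in $\mathcal H_K$, so we may assume $\int g\,d\tau=0$. Take $w$ as in (2). Let $\pi$ have first fiber $\{1,\dots,i\}$, with all other fibers singletons. Regarding $g$ as a function of the first variable only, we get
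$$V_{w^\pi}g=\|h_1\|_1^{r-i}f_\gamma,\qquad\gamma=\sum_tb[t]\,a_{t+p_1}\cdots a_{t+p_i}.$$
This proves sufficiency.

For necessity, consider the map $Tf=(\mathbb E_\nu[f(x)g(x_u)])_{u\in\Omega}$. It is continuous on $L^2(\nu)$ and sends $f_\gamma$ to a positive multiple of $\gamma$. So it suffices to show that $T\mathcal M\subset\mathcal A_r$.

The space $\mathcal M$ is spanned by the functions
$$\sum_tb[t]\prod_{l=1}^kX_{l,t},\qquad X_{l,t}=\sum_v\beta_{l,t}[v]\,g_l(x_v),\qquad\beta_{l,t}=\prod_{i\in\pi^{-1}(l)}a_{t+p_i},$$
where the $g_l$ are polynomials. The moment–cumulant formula and the independence of the patches under $\nu$ give
$$\mathbb E_\nu\Big[g(x_u)\prod_lX_{l,t}\Big]=\sum_{\emptyset\ne B\subset[k]}\operatorname{cum}_\tau\big(g,(g_l)_{l\in B}\big)\prod_{l\in B}\beta_{l,t}[u]\ \ \mathbb E_\nu\prod_{l\notin B}X_{l,t}.$$
The last expectation does not depend on $t$, because $\nu$ is translation invariant. Multiplying by $b[t]$ and summing over $t$ gives an element of $\mathcal A_r$. ∎

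### B.3 Proof of Theorem 3 (one tie suffices)

For $1\le k\le r$, let $W_k$ be the span of the tensors $\sum_tb[t]\,a_{t+p_1}\otimes\cdots\otimes a_{t+p_k}$, so that $W_1=\mathcal A_1$. Adding dummy variables shows that $V_wg\in\mathcal H_K$ for all $w\in W_k$ and all polynomials $g$.

Let $f^*$ be a polynomial of order $k\ge1$ that is not separated. Choose $f_j\in\mathcal H_K$ with $\|f_j-f^*\|_{\rm tie}\to0$. By uniform density, we may take each $f_j$ to be a finite sum of functions $V_w(g_1\otimes\cdots\otimes g_r)$, with $w$ as in (2) and polynomial $g_i$. By Appendix A.1, the Hoeffding components of $f_j$ converge to those of $f^*$, both in $L^2$ and on $z_1=z_2$. In particular $k\le r$.

**Claim.** *There are finitely many $w_i\in W_k$ and polynomials $P_i$ such that $H_{\mathbf u}f^*=\sum_iw_i[\mathbf u]P_i$ for all $k$-tuples $\mathbf u$ of distinct sites.*

The claim implies the theorem. Tuples with a repeated site involve fewer than $k$ patches, so the polynomial $f^*-\frac1{k!}\sum_iV_{w_i}P_i$ has order less than $k$. It is still not separated. Induction on the order, down to constants, gives $f^*\in\mathcal H_K$. If $f_\gamma\in\mathcal H_K$ and $\gamma\ne0$, the claim with $k=1$ gives $\gamma\in W_1$. The converse was noted above.

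To prove the claim, it suffices to write the family $(H_{\mathbf u}f^*)_{\mathbf u\text{ distinct}}$ as an $L^2$ limit of families of the stated form. Indeed, its values then lie in the finite-dimensional space of restrictions of $W_k$ to distinct tuples, and its coordinates in a basis of that space are polynomials.

**Step 1: components as polynomials in the columns.** Consider $f=V_w(g_1\otimes\cdots\otimes g_r)$ with $w$ as in (2). Work in the ring $\mathbb R[\epsilon_1,\dots,\epsilon_r]/(\epsilon_1^2,\dots,\epsilon_r^2)$, and write $[\![\cdot]\!]$ for the coefficient of $\epsilon_1\cdots\epsilon_r$. For $\zeta\in\mathbb R^{\Omega_1}$, put
$$\phi_{t,\zeta}(z)=\sum_{i=1}^r\epsilon_i\,\zeta[t+p_i]\,g_i(z),\qquad\xi_{t,\zeta}=\frac{e^{\phi_{t,\zeta}}}{\int e^{\phi_{t,\zeta}}d\tau}-1,\qquad Z=\prod_u\int e^{\phi_{t,\eta_u}}d\tau.$$
Since $\eta_{u+s_1}[t+1]=\eta_u[t]$, the product $Z$ does not depend on $t$. We have
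$$f(x)=\sum_tb[t]\,\Big[\!\!\Big[\,e^{\sum_u\phi_{t,\eta_u}(x_u)}\Big]\!\!\Big]=\sum_tb[t]\,\Big[\!\!\Big[\,Z\prod_u\big(1+\xi_{t,\eta_u}(x_u)\big)\Big]\!\!\Big].$$
Each $\xi_{t,\zeta}$ is centered, so expanding the product gives the Hoeffding decomposition. That is, $H_{\mathbf u}f=F_l(\eta_{u_1},\dots,\eta_{u_l})$, where
$$F_l(\zeta_1,\dots,\zeta_l)=\sum_tb[t]\,[\![\,Z\,\xi_{t,\zeta_1}\otimes\cdots\otimes\xi_{t,\zeta_l}\,]\!].$$

Each power of a $\zeta$ carries one $\epsilon$. So $F_l$ is a function-valued polynomial of total degree at most $r$, and it vanishes when one argument is zero. In particular, $F_l=0$ for $l>r$, and $F_r$ is multilinear.

Let $\Lambda_i$ extract the part of a polynomial that is linear in its $i$-th argument. The linear part of $\xi_{t,\zeta}$ is $\phi_{t,\zeta}-\int\phi_{t,\zeta}\,d\tau$, and $Z$ does not depend on $t$. Therefore the family
$$\mathbf u\mapsto\Lambda_1\cdots\Lambda_kF_k(\eta_{u_1},\dots,\eta_{u_k})\tag{6}$$
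has the form required in the claim.

Since $\phi_{t,\zeta}$ is linear in $\zeta$, we have (omitting $t$)
$$(1+\xi_\zeta)(1+\xi_{\zeta'})=\Big(1+\int\xi_\zeta\xi_{\zeta'}\,d\tau\Big)(1+\xi_{\zeta+\zeta'}).$$
For $\boldsymbol\zeta=(\zeta_2,\dots,\zeta_k)$ and $\mathbf z=(z_2,\dots,z_k)$, this yields
$$\begin{aligned}&\big[F_k(\zeta+\zeta',\boldsymbol\zeta)-F_k(\zeta,\boldsymbol\zeta)-F_k(\zeta',\boldsymbol\zeta)\big](z,\mathbf z)\\&\quad=F_{k+1}(\zeta,\zeta',\boldsymbol\zeta)(z,z,\mathbf z)-\int F_{k+1}(\zeta,\zeta',\boldsymbol\zeta)(z',z',\mathbf z)\,d\tau(z')\\&\qquad-\int F_{k+2}(\zeta,\zeta',\zeta+\zeta',\boldsymbol\zeta)(z',z',z,\mathbf z)\,d\tau(z').\end{aligned}\tag{7}$$

Summing over the terms of $f_j$ gives polynomials $F_l^j$ with all these properties. If $k=r$, the claim follows at once from (6), because $F_r^j$ is multilinear.

**Step 2: the case $r=2$, $k=1$.** Write $f_j=\sum_{u,v}G[u,v](x_u,x_v)$, where $G$ is a polynomial with values in $W_2$. This space is closed under transposition, so we may assume $G[u,v](z,z')=G[v,u](z',z)$. Let $G^\circ$ be $G$ centered in both patch variables. The row and column sums of an element of $W_2$ lie in $W_1$. Hence
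$$f_j=\sum_{u,v}G^\circ[u,v](x_u,x_v)+\sum_uG^1[u](x_u)+\text{const},$$
where $G^1$ is a polynomial with values in $W_1$.

For $u\ne v$ we have $H_{(u,v)}f_j=2G^\circ[u,v]$. Since $f^*$ has order one, $G^\circ[u,v](z,z)\to0$ in $L^2(\tau)$ as $j\to\infty$. On the other hand, $H_uf_j$ is the centered version of
$$\Big(G^1[u](z)+\sum_{v\in\Omega}G^\circ[u,v](z,z)\Big)-\sum_{v\ne u}G^\circ[u,v](z,z).$$
As a function of $u$, the bracket lies in $W_1$. The remaining sum tends to zero. This proves the claim for $r=2$.

**Step 3: rich pooling.** Let $\mathcal E$ be the union of the saturated subspaces. Call a tuple of vectors *admissible* if each entry is either a point of $\mathcal E$ or the column of a site, with no site used twice.

By duality, saturation has the following consequence. For $\zeta\in\mathcal E$ and a set $B$ of fewer than $r$ sites, the value at $\zeta$ of a polynomial of degree at most $r$ is a fixed linear combination of its values at the columns $\eta_u$, $u\notin B$.

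Apply this to one entry at a time, taking $B$ to be the sites already used. For $l\le r$, the value of $F_l^j$ at an admissible tuple is then a linear combination of components $H_{\mathbf u}f_j$ of order $l$, with coefficients independent of $j$. Consequently, for every $l>k$, this value tends to zero in $L^2$ and on $z_1=z_2$. By (7),
$$F_k^j(\zeta+\zeta',\boldsymbol\zeta)-F_k^j(\zeta,\boldsymbol\zeta)-F_k^j(\zeta',\boldsymbol\zeta)\to0\quad\text{in }L^2\tag{8}$$
whenever $(\zeta,\zeta',\zeta+\zeta',\boldsymbol\zeta)$ is admissible.

Call a sequence of function-valued polynomials of degree at most $r$ *null* if it tends to zero in $L^2$ at every admissible $k$-tuple. We show that $(I-\Lambda_1)F_k^j$ is null.

First let the first entry be $\zeta\in\mathcal E$. All multiples of $\zeta$ lie in $\mathcal E$. By (8), the polynomial
$$t\mapsto F_k^j(t\zeta,\boldsymbol\zeta)-tF_k^j(\zeta,\boldsymbol\zeta)$$
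tends to zero at $t=0,\dots,r$. So does its linear coefficient, which is $(\Lambda_1-I)F_k^j(\zeta,\boldsymbol\zeta)$.

Next let the first entry be a column $\eta_u$. By richness, $\eta_u=\zeta+\zeta'$ with $\zeta,\zeta'\in\mathcal E$. The tuple $(\zeta,\zeta',\eta_u,\boldsymbol\zeta)$ is admissible, so (8) reduces this case to the previous one.

By symmetry, $(I-\Lambda_i)F_k^j$ is null for every $i$. Each $\Lambda_i$ also preserves null sequences. Indeed, the linear part at $\zeta\in\mathcal E$ is a fixed combination of the values at $0,\zeta,\dots,r\zeta$, and at a column it is a sum of two such terms. Therefore
$$F_k^j-\Lambda_1\cdots\Lambda_kF_k^j=\sum_{i=1}^k\Lambda_1\cdots\Lambda_{i-1}(I-\Lambda_i)F_k^j$$
is null. Evaluating at the columns of distinct sites shows that the families (6) converge to $(H_{\mathbf u}f^*)_{\mathbf u}$. This proves the claim. ∎

**Remark.** The hypothesis cannot simply be dropped for $r\ge3$. Take two sites pooled into one with weights $(2,1)$, let $r=3$, and assume (E). Let $p$ be the cubic with $p(0)=p(1)=0$ and $p(2)=p(3)=1$.

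The construction of Appendices B.1 and B.2 gives approximants for the profiles $(2^i,1)$, $i=1,2,3$, that equal $3^ig(x_1)$ on the tie. Combine them with the coefficients of $p$. The result converges to $g(x_1)$ in $\|\cdot\|_{\rm tie}$. Yet $g(x_1)\notin\mathcal H_K$, because every $f\in\mathcal H_K$ satisfies $\nabla_{x_1}f=2\nabla_{x_2}f$ on $x_1=x_2$.

### B.4 Proof of Theorem 4 (rates)

We estimate $\mathcal N_0$, $\mathcal N_\infty$ and $\mathcal B$ for small $\lambda$, and then apply Lemma 7.

**Counting eigenvalues.** Each $w\in\mathcal W$ dominates, entrywise, a positive multiple of some $a_{t_1}\otimes\cdots\otimes a_{t_r}$. Since $h_1$ has at least $r$ non-zero entries, $w[\mathbf v]>0$ for some tuple $\mathbf v$ of distinct sites. Consider a finite sum
$$G=\sum_{1<i_1<\dots<i_r}c_{i_1\dots i_r}\,e_{i_1}\otimes\cdots\otimes e_{i_r}.$$
In the inner product of $V_wG$ with $\prod_le_{i_l}(x_{v_l})$, only tuples $\mathbf u$ that permute $\mathbf v$ contribute, since the factors are centered. As the indices are increasing, only $\mathbf u=\mathbf v$ contributes. Bessel's inequality and (1) give
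$$\|V_wG\|^2\ge w[\mathbf v]^2\sum c_{i_1\dots i_r}^2,\qquad\|V_wG\|_K^2\le\sum\frac{c_{i_1\dots i_r}^2}{\mu_{i_1}\cdots\mu_{i_r}}.$$
By the min–max principle, there is a constant $C$ such that
$$\mathcal N_0(\lambda)\ge\#\{1<i_1<\dots<i_r:\ \mu_{i_1}\cdots\mu_{i_r}\ge C\lambda\}.\tag{9}$$

**Case (E).** Define $L_\lambda$ by $L_\lambda\log L_\lambda=\log(1/\lambda)$. If $c>0$ is small, any $r$ harmonics of degree at most $cL_\lambda$ satisfy $\prod_l\mu_{i_l}\ge\lambda^{1/2}$. So (9) gives
$$\mathcal N_0(\lambda)\gtrsim L_\lambda^{rD}.\tag{10}$$

*Truncation.* Given $f\in\mathcal H_K$, take an optimal representation (1) and truncate each $G_w$ to degree $L$ in each variable. Call the resulting function $f^L$. By Cauchy–Schwarz and the addition formula,
$$\|f-f^L\|_\infty^2\lesssim\|f\|_K^2\sum_{i>m_L}\mu_i\le e^{-cL\log L}\|f\|_K^2$$
for large $L$. With $L=\lceil CL_\lambda\rceil$ and $C$ large, this gives
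$$\|f-f^L\|_\infty^2\le\lambda\|f\|_K^2.\tag{11}$$

The function $f^L$ lies in the span of those $e_{\mathbf i}$ for which all $i_u\le m_{rL}$ and at most $r$ indices differ from $1$. The sum of their squares is constant and equal to their number, which is $O(L^{rD})$. Hence $\|f^L\|_\infty^2\lesssim L^{rD}\|f^L\|^2$. Together with (11), this gives
$$\mathcal N_\infty(\lambda)\lesssim L_\lambda^{rD}.\tag{12}$$

*Lower bound on $\mathcal B$.* For small $\lambda$, the polynomial $f^L-f^*$ has degree at most $rL$ in each patch. Apply (3) in the variable $x_v$ and integrate over the other variables. This gives $\int(f^L-f^*)^2d\nu_{uv}\le m_{rL}\|f^L-f^*\|^2$. With (11), we obtain
$$\|f-f^*\|_{\rm tie}^2\lesssim L_\lambda^D\big(\|f-f^*\|^2+\lambda\|f\|_K^2\big)\qquad\text{for all }f\in\mathcal H_K.$$
Therefore
$$\mathcal B(\lambda)\gtrsim L_\lambda^{-D}\qquad\text{if }f^*\text{ is separated}.\tag{13}$$

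*Upper bound on $\mathcal B$.* If $f^*\in\overline{\mathcal H}_K$, write it as a finite sum by Theorem 1 and approximate each term as in (5). Each $G_L$ is bounded uniformly in $L$ and has degree $O(L)$ in each variable. Hence $\|G_L\|^2_{\mathcal H^{\otimes r}}\le e^{CL\log L}$. For $L=\lfloor cL_\lambda\rfloor$ with $c$ small, this is at most $\lambda^{-1/2}$. Thus
$$\mathcal B(\lambda)\lesssim L_\lambda^{-D}+\lambda^{1/2}\lesssim L_\lambda^{-D}\qquad\text{if }f^*\in\overline{\mathcal H}_K.\tag{14}$$

*Conclusion.* Choose $\lambda_n$ so that $L_{\lambda_n}^D=n^{1/(r+1)}$. By (12) we may take $N_n\asymp n^{r/(r+1)}$. The condition of Lemma 7 then reads $L_{\lambda_n}\log^2L_{\lambda_n}=o(L_{\lambda_n}^D)$, which holds because $D\ge2$.

The upper bound in (b) follows from part 1 of the lemma and (14). The lower bound for $\lambda\le\lambda_n$ follows from part 2 and (10). For $\lambda\ge\lambda_n$, use part 3 with $\lambda'=\lambda_n^2$. Since $L_{\lambda'}\le2L_{\lambda_n}$ and $\mathcal B(\lambda_n)\le\|f^*\|_\rho^2$, (13) gives
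$$R(\lambda)\ge cL_{\lambda_n}^{-D}-\lambda_n\|f^*\|_\rho^2\gtrsim n^{-1/(r+1)}.$$
This proves (b). For (a) under (E), take $\lambda_n=1/n$, and use (12) together with $\mathcal B(\lambda)\le\lambda\|f^*\|_K^2$.

**Case (S).** We first show that $k_1^2\preceq Ck_1$ in the order of positive-definite kernels. Both are dot-product kernels, so it suffices to compare their eigenvalues on a normalized harmonic $e$ of large degree $l$.

Split $k_1=k_-+k_+$, where $k_-$ contains the degrees below $l/2$. Then $k_1^2=k_-^2+2k_1k_+-k_+^2$. The kernel $k_-^2$ has degree less than $l$, and $k_+^2$ is positive definite. Let $T_+$ be the integral operator of $k_+$. The eigenvalue of $k_1^2$ at $e$ is then at most
$$2\sum_i\mu_i\langle ee_i,T_+(ee_i)\rangle\le2\|T_+\|\sum_i\mu_i\int e^2e_i^2\,d\tau=2\|T_+\|\,k_1(z,z)\lesssim l^{-\alpha D}.$$
This is the order of the eigenvalue of $k_1$ at $e$, as required.

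By the Schur product theorem, $k_1^j\preceq Ck_1$ for $0\le j\le r$. The inclusion, restriction and product theorems for RKHSs (Aronszajn, 1950) now give two facts. First, multiplication is bounded on $\mathcal H^{\otimes r}$. Second, for any $\mathbf u\in\Omega^r$, with or without repeated sites, the map $G\mapsto G(x_{u_1},\dots,x_{u_r})$ is bounded from $\mathcal H^{\otimes r}$ to $\mathcal H^{\otimes\Omega}$. Hence
$$\|f\|_\otimes^2:=\sum_{\mathbf i}\langle f,e_{\mathbf i}\rangle^2/\mu_{\mathbf i}\lesssim\|f\|_K^2\qquad\text{for }f\in\mathcal H_K.\tag{15}$$

*Counting.* For $f\in\mathcal H_K$, only multi-indices with at most $r$ entries different from $1$ occur in (15). Cauchy–Schwarz and the addition formula give
$$\mathcal N_\infty(\lambda)\lesssim\sum_{i_1,\dots,i_r\ge1}\min\{1,\ \lambda^{-1}(i_1\cdots i_r)^{-\alpha}\}.$$
The number of $r$-tuples with product at most $T$ is of order $T\log^{r-1}T$. Those with a repeated entry or an entry equal to $1$ number $O(T\log^{r-2}T)$. A dyadic summation and (9) yield
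$$\mathcal N_\infty(\lambda)\lesssim\lambda^{-1/\alpha}\log^{r-1}(1/\lambda)\lesssim\mathcal N_0(\lambda).\tag{16}$$

*Lower bound on $\mathcal B$.* Let $F=\sum F_{ij}\,e_i\otimes e_j\in\mathcal H^{\otimes2}$, and let $\psi$ be a unit vector of $L^2(\tau)$. By Cauchy–Schwarz,
$$\Big(\int F(z,z)\psi(z)\,d\tau\Big)^2\le\sum_{i,j}F_{ij}^2\Big(1+\frac\lambda{\mu_i\mu_j}\Big)\cdot\sum_{i,j}\frac{\mu_i\mu_j}{\mu_i\mu_j+\lambda}\langle e_i\psi,e_j\rangle^2.$$
We have $\frac{\mu_i\mu_j}{\mu_i\mu_j+\lambda}\le\frac{\mu_i^2}{\mu_i^2+\lambda}+\frac{\mu_j^2}{\mu_j^2+\lambda}$. By Parseval's identity and the addition formula, the second factor is at most
$$2\sum_i\frac{\mu_i^2}{\mu_i^2+\lambda}\int e_i^2\psi^2\,d\tau=2\sum_i\frac{\mu_i^2}{\mu_i^2+\lambda}\lesssim\lambda^{-1/(2\alpha)}.$$
Taking the supremum over $\psi$ bounds the $L^2$ norm of $F$ on the diagonal.

Now expand $f-f^*$ in harmonics of the patches other than $x_u,x_v$. Apply this bound to each coefficient and sum. Since the $\mu_i$ are bounded,
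$$\|f-f^*\|_{\rm tie}^2\lesssim\lambda^{-1/(2\alpha)}\big(\|f-f^*\|^2+\lambda\|f-f^*\|_\otimes^2\big).$$
We have $\|f^*\|_\otimes<\infty$ because $f^*$ is a polynomial. If $f^*$ is separated, (15) therefore gives
$$\mathcal B(\lambda)\ge c\lambda^{1/(2\alpha)}-C\lambda\gtrsim\lambda^{1/(2\alpha)}.$$

*Upper bound on $\mathcal B$.* Under the assumption of (c), each $G_L$ in (5) is a fixed polynomial times at most one factor $\theta_L$. We have
$$\|\theta_L\|^2_{\mathcal H^{\otimes2}}=m_L^{-2}\sum_{i\le m_L}\mu_i^{-2}\lesssim m_L^{2\alpha-1}.$$
Since multiplication is bounded, $\mathcal B(\lambda)\lesssim m_L^{-1}+\lambda m_L^{2\alpha-1}$. Choosing $m_L\asymp\lambda^{-1/(2\alpha)}$ matches the lower bound, so $\mathcal B(\lambda)\asymp\lambda^{1/(2\alpha)}$.

*Conclusion.* Let $\varepsilon_n=((\log n)^{r-1}/n)^{1/3}$ and $\lambda_n=\varepsilon_n^{2\alpha}$. By (16), Lemma 7 applies with $N_n\asymp n\varepsilon_n$, and $\mathcal N_0(\lambda_n)\gtrsim n\varepsilon_n$. Part 1 gives $R(\lambda_n)\lesssim\varepsilon_n$. Part 2 gives $R(\lambda)\gtrsim\varepsilon_n$ for $\lambda\le\lambda_n$. For $\lambda\ge\lambda_n$, part 3 with $\lambda'=\delta\lambda_n$ gives
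$$R(\lambda)\ge(c\,\delta^{1/(2\alpha)}-C\delta)\,\varepsilon_n,$$
and the bracket is positive for a small constant $\delta$. This proves (c). For (a) under (S), take $\lambda_n=n^{-\alpha/(\alpha+1)}$, and use (16) together with $\mathcal B(\lambda)\le\lambda\|f^*\|_K^2$. ∎

### B.5 Proof of Corollary 5 (trichotomy)

The first row is Theorem 4(a). A target in the second row is separated by Theorem 3, so both bounds of Theorem 4(b) apply. When $r=2$, Theorem 1 shows that it also meets the assumption of Theorem 4(c). In the third row, the risk is at least the squared distance from $f^*$ to $\overline{\mathcal H}_K$. The column on additive targets follows from Corollary 2 and Theorem 3. ∎

### B.6 Proof of Proposition 6 (Gaussian pooling)

We normalize the filter so that $h_1[0]=1$.

(a) The space $\mathcal A_1$ is spanned by $|\Omega|/s$ vectors. The product $a_{t-1}a_{t+1}$ is a positive multiple of the indicator of the site $st$.

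For $1\le i\le s-1$, the product $a_t^i\,a_{t+1}^{s-i}$ is supported on $\{st,\dots,st+s\}$. Its value at $st+j$ is
$$q^{s(s-j)^2}\big(q^{2sj-s^2}\big)^i.$$
For $1\le i,j\le s-1$ this is a rescaled Vandermonde matrix with distinct non-zero nodes, so it is invertible. Hence $\mathcal A_s$ contains the indicator of every site.

(b) Let $E_t$ be the plane spanned by the coordinates $t$ and $t+1$. For $0<j<s$, the column $\eta_{st+j}$ is the point $(q^{j^2},q^{(s-j)^2})$ of $E_t$. The column $\eta_{st}$ lies in $E_{t-1}+E_t$. It remains to show that $E_t$ is saturated.

At these points, a non-zero polynomial of degree at most $r$ on $E_t$ takes the form $\sum_{i=1}^Mc_ie^{Q_i(j)}$, with $c_i\neq0$ and $M\le(r+1)(r+2)/2$. The $Q_i$ are polynomials of degree at most two, and their pairwise differences are non-constant.

We claim that $\sum_{i=1}^MP_ie^{Q_i}$, with non-zero polynomials $P_i$ of degree less than $\delta$, has fewer than $\delta(2^M-1)$ real zeros. This is clear for $M=1$. For larger $M$, divide by $e^{Q_M}$ and differentiate $\delta$ times. This leaves $M-1$ terms with non-zero polynomial coefficients of degree less than $2\delta$. By induction and Rolle's theorem, there are fewer than $2\delta(2^{M-1}-1)+\delta=\delta(2^M-1)$ zeros.

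With $\delta=1$, our sum has fewer than $2^M$ zeros. After deleting fewer than $r$ sites, at least $s-r\ge2^M$ values of $j$ remain. So $E_t$ is saturated.

(c) In both cases, the rows of $A_2$ sum to a positive constant vector. Hence $\mathcal A_2$ contains
$$\sum_ta_t=(1+2q^4)\,\mathbf 1_{\rm even}+2q\,\mathbf 1_{\rm odd}\qquad\text{and}\qquad\sum_ta_{t-1}a_{t+1}=q^8\,\mathbf 1_{\rm even}.$$
It therefore contains the constant profile $\mathbf 1$.

Suppose that $\mathbf 1=\sum_tc_ta_t$. Summing over the even sites, and then over the odd sites, gives
$$(1+2q^4)\sum_tc_t=|\Omega|/2=2q\sum_tc_t.$$
This forces $1+2q^4=2q$. But the inequality of arithmetic and geometric means gives
$$2q^4+\tfrac13+\tfrac13+\tfrac13\ge4\,(2/27)^{1/4}\,q>2q.$$
Thus $\mathbf 1\notin\mathcal A_1$. ∎
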